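# Near-Optimal Broadcast Scheduling in Single-Radio Multi-Channel Unit Disk Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider centralized minimum latency broadcast scheduling in single-radio multi-channel networks, modeled as unit disk graphs with known node positions. Each node listens on one of $k$ channels and may transmit on any of them. You, Yuan, Tang and Chen obtained approximation ratio $k+23$. For every fixed $\varepsilon\in(0,1]$, we give a deterministic polynomial-time algorithm with latency $(1+\varepsilon)\mathrm{OPT}+O(\varepsilon^{-4}\log^*k+\varepsilon^{-7})$, where $k$ is part of the input and $\log^*$ is the iterated logarithm. Some additive term is necessary, since we show that no ratio below $3/2$ is achievable unless P = NP. We also obtain ratio 79 for arbitrary $k$, ratio 5.5 for every fixed $k$, and latency $l+\log_2k+O(\log(l+1))$ in networks of depth $l$.

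## I. Introduction

In a Single-Radio Multi-Channel (SR-MC) network, a transmission reaches only the neighbors that listen on the chosen channel. It may inform one node or very many, and it can collide with other transmissions on that channel. The minimum latency broadcast scheduling (MLBS) problem asks for a shortest schedule that delivers a message from a source to all nodes.

You et al. [1] gave an algorithm, ETS, with latency at most $(k+23)l$, where $l$ is the depth of the shortest-path tree. A ratio independent of $k$ cannot be proved by comparison with $l$, because a clique with $k$ different reception channels needs $\log_2k$ slots. Nor is $\log_2k$ a lower bound in general: one transmission on a popular channel may supply enough senders to serve all other channels at once. We therefore compare our schedules with an optimal one directly, by counting the informed nodes in each small square of the plane.

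All our algorithms are centralized and deterministic. They use the unit disk model of [1] and, unlike ETS, the node positions. Our contributions are the following.

- Our main algorithm has latency $(1+\varepsilon)\mathrm{OPT}+O(\varepsilon^{-4}\log^*k+\varepsilon^{-7})$ and runs in polynomial time for fixed $\varepsilon$ (Theorem 4).
- A matching-based algorithm has ratio 79 for all $k$ (Theorem 3). For fixed $k$, ratio 5.5 is achievable (Corollary 1). Together they improve on $k+23$ for every $k$.
- The latency bound $(k+23)l$ can be replaced by $l+\log_2k+O(\log(l+1))$ (Theorem 2).
- When $k$ is part of the input, deciding whether two slots suffice is NP-hard (Theorem 1).

Section II reviews earlier work, and Section III sets up the problem. Sections IV–VI present the three algorithms. Section VII concludes.

## II. Related Works

For one channel, Gandhi, Parthasarathy and Mishra [2] obtained a constant ratio, and Gandhi et al. [3] obtained ratio 12. Huang et al. [4] achieved latency $l+O(\log l)$, which Theorem 2 extends to $k$ channels. For duty-cycled networks, the ratio of Jiao et al. [5] is linear in the length of the period. For SR-MC networks with arbitrary fixed reception channels, we know of no improvement on [1].

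If all nodes have different channels, the problem becomes telephone broadcast. Shang, Wan and Hu [6] gave a constant ratio for it in unit disk graphs. That case has no collisions, and each transmission has only one receiver. Doubling inside a clique is a standard tool there.

We borrow several other techniques. Ranked trees with fast and slow transmissions come from Gąsieniec, Peleg and Xin [7]; see also [4]. The linear program of Lemma 3 adapts the path relaxation of Bateni, Charikar and Guruswami [8], with top-down rounding as in Garg, Konjevod and Ravi [9]. Removing collisions at a logarithmic loss goes back to [10], [11]. Alterations and the method of conditional expectations are described in [12].

## III. Preliminaries

### A. Network Model and Assumptions

The network is a connected graph $G=(V,E)$ on $n\ge2$ given rational points in the plane. Two nodes are adjacent if their distance is at most 1. An arbitrary function $A:V\to\{1,\dots,k\}$ gives the reception channels. We may assume $k\le n$.

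Initially only the source $s$ is informed. In each slot, each informed node may transmit on one channel. An uninformed node $v$ becomes informed if exactly one of its neighbors transmits on $A(v)$. As in ETS, each node needs one collision-free reception, and collisions that it hears in other slots are harmless.

Our transmissions have designated receivers. A schedule works if every sender is already informed, uses one channel per slot, and is the only neighbor of each of its designated receivers that transmits on that channel.

### B. Problem Statement

The latency of a schedule is the number of slots until all nodes are informed, and $\mathrm{OPT}$ is the minimum latency. The *depth* $d(v)$ is the hop distance from $s$ to $v$. We put $l=\max_vd(v)$, so $l\le\mathrm{OPT}<n$. Logarithms are binary.

**Theorem 1.** *When $k$ is part of the input, deciding whether $\mathrm{OPT}\le2$ is NP-hard. Hence no polynomial-time algorithm has ratio below $3/2$ unless P = NP.*

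*Proof.* Take a 3-SAT formula with three distinct variables per clause. We build a row of positions, each owned by a variable. First give every variable two consecutive positions. Then, for each clause, append three consecutive positions, one for each literal. Before these three, insert at most one padding position for each of the three variables. Choose the padding so that a literal's position has even index among the positions of its variable exactly when the literal is positive.

Put $s$ at the origin. Represent the positions, in order, by rational *relay* nodes $u_1,u_2,\dots$ on the unit circle in the open first quadrant. All relays share one channel. For $i<j$, the *receiver for* $[i,j]$ is a node at $u_i+u_j$. It is not adjacent to $s$. It is adjacent to a relay $u$ exactly when $u\cdot(u_i+u_j)\ge u_i\cdot(u_i+u_j)$, that is, when $u\in\{u_i,\dots,u_j\}$.

Give each variable and each clause a new channel. A clause has one receiver on its channel, for its three positions. A variable with positions $p_1<p_2<\cdots$ has receivers on its channel for all intervals $[p_i,p_{i+1}]$ and $[p_i,p_{i+2}-1]$.

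A two-slot schedule must inform the relays in slot 1. In slot 2, each receiver's interval must contain exactly one relay using that receiver's channel. Comparing $[p_i,p_{i+1}]$ with $[p_i,p_{i+2}-1]$ shows that no relay strictly between $p_{i+1}$ and $p_{i+2}$ uses the variable's channel. Also $p_2=p_1+1$. Hence, among the $p_i$, this channel is used exactly by those of odd index or exactly by those of even index. Read the first case as true and the second as false. A clause can then be served only from the position of a true literal.

Conversely, a satisfying assignment, with one true literal chosen per clause, gives a two-slot schedule. ∎

### C. Graph-Theoretic Definitions and Results

Partition the plane into half-open grid squares of side $2/3$. A *cell* is the set of nodes in a nonempty square, and it is a clique. The *distance* between two cells is the $\ell_\infty$ distance of their grid indices. Adjacent nodes lie in cells at distance at most 2, so there are at most $(4l+1)^2$ cells. We write $d(Q)=\min_{v\in Q}d(v)$. A *class* is a nonempty set consisting of all nodes of one cell that have one given channel.

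Color the cells by their indices modulo 3. Distinct cells of the same color have no edge between them. A *local step* consists of nine slots, one per color. In the slot of $Q$, informed nodes of $Q$ transmit on distinct channels. Thus $x$ informed nodes can inform any $x$ classes of their cell, and all cells can do so in the same local step.

Let $X\subseteq Q$ be a nonempty informed set of size $x$. We use local steps in two ways.

- **Doubling.** In $i$ steps we can extend $X$ to any prescribed superset in $Q$ of size at most $2^ix$. If none is prescribed, we take one of size $\min\{2^ix,|Q|\}$.
- **Multiplying.** One step adds to $X$ the $|X|$ largest classes of $Q$, or all classes if there are fewer. Suppose $n_r$ nodes of $Q$ lie in classes of size at least $r$. After $i$ steps, $|X|\ge\min\{r^ix,n_r\}$, for every $r\ge1$. If $x\ge k$, one step informs all of $Q$.

## IV. Wave Transmission Scheduling

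Wave Transmission Scheduling (WTS) informs a node in every cell and all nodes in a given set $W$ of classes. It leaves each region quickly, so another schedule can follow behind it.

### A. Algorithm Description

We construct a tree with ranked nodes. For $i=l,l-1,\dots,0$, do the following.

1. Let $Y_i$ consist of the depth-$i$ nodes already chosen as parents. For each cell with $d(Q)=i$ that misses $Y_i$, add one of its depth-$i$ nodes, with rank 0.
2. In each cell meeting $Y_i$, choose a node of $Y_i$ of largest rank as *leader*. Attach the other nodes of $Y_i$ in this cell to it by *slow* edges. Raise its rank by one if the largest rank was tied. Stop if $i=0$.
3. While two parentless leaders of equal rank have a common neighbor of depth $i-1$, attach both to it by slow edges. Attach each remaining leader to any neighbor of depth $i-1$ by a *fast* edge.
4. Give each new parent the largest rank among its children, plus one if this rank occurs at least twice.

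Each $Y_i$ has at most 26 nodes per cell, and a cell contains at most two depths. So the tree has at most 52 nodes per cell. Call two tree edges *close* if their parent ends are at most two hops apart. Each edge is close to $O(1)$ others. Color the slow edges with $\chi=O(1)$ colors so that close edges differ.

Let $\kappa=\chi+7$, let $R=\mathrm{rank}(s)$, and put
$$\tau(v)=d(v)+\kappa\,(R-\mathrm{rank}(v)).$$
The parent of $v$ transmits to $v$ on channel $A(v)$. For a fast edge it uses slot $\tau(v)$. For a slow edge it uses the slot in $[\tau(v)-\chi-3,\tau(v)-4]$ congruent to the edge's color modulo $\chi$.

Put $D_0=\kappa R+1$. After slot $d(Q)+D_0+2$, cell $Q$ performs local steps in the slots congruent to its color modulo 9. It doubles until it has a node in each of its classes in $W$. One more step informs these classes.

### B. Performance Analysis

**Lemma 1.** *WTS informs a node in every cell and all nodes in the classes of $W$. A node $v$ is a sender or designated receiver only in slots up to $d(v)+D$, where $D=O(\log(l+1)+\log(|W|+1))$.*

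*Proof.* By induction on the construction, a node of rank $a$ has at least $2^a$ nodes in its subtree. Hence $R=O(\log(l+1))$. Along a fast edge, the depth increases and the rank does not. Along a slow edge, the rank decreases and the depth does not. So the slot of a tree edge $(u,v)$ lies in $(\tau(u),\tau(v)]$.

Only close edges can conflict. Suppose close edges entering $v$ and $v'$ share a slot. Then $|d(v)-d(v')|\le3$, and there are three cases.

- Both edges are slow. The coloring excludes this.
- Only the edge entering $v$ is slow. Then $\tau(v)-\tau(v')\in[4,\kappa-4]$. This is impossible, since the difference is congruent to $d(v)-d(v')$ modulo $\kappa$.
- Both edges are fast. Then $v$ and $v'$ have equal depth and equal rank. By step 3, they have no common neighbor of smaller depth, so the edges do not conflict.

Nodes in or adjacent to $Q$ have depth at most $d(Q)+2$. They finish their part in the tree before $Q$ begins its local steps. There are $O(1+\log(|W|+1))$ such steps. ∎

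**Theorem 2.** *A broadcast schedule of latency $l+\log k+O(\log(l+1))$ can be computed in polynomial time.*

*Proof.* Run WTS to its end with $W=\emptyset$. Let $k_Q$ be the number of classes of $Q$. In nondecreasing order of $k_Q$, each cell reserves $\lfloor k_Q/25\rfloor$ of its channels that no earlier cell within distance 2 has reserved. This is possible because at most $24k_Q/25$ channels are excluded.

All cells can use their reserved channels simultaneously, so a doubling step on these channels takes one slot. After $\lceil\log k\rceil$ slots, $Q$ has at least $\max\{1,\lfloor k_Q/25\rfloor\}\ge k_Q/50$ informed nodes. Fifty local steps finish the broadcast. ∎

The terms $l+\log k$ are necessary in the worst case. Take a path of $l-1$ edges from $s$, and join its last node to a clique of $k$ nodes with distinct channels. This network needs at least $l-1+\log(k+1)$ slots.

**Corollary 1.** *For fixed $k$ and $\varepsilon>0$, latency at most $\max\{(1+\varepsilon)\mathrm{OPT},\mathrm{OPT}+9\}$ is achievable in polynomial time. For fixed $k$, so is ratio 5.5.*

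*Proof.* Theorem 2 suffices if $l$ exceeds a constant depending on $k$ and $\varepsilon$. Otherwise the number of classes is bounded by a constant, and by Theorem 2 so is $\mathrm{OPT}$.

In an optimal schedule, choose one node per class. Keep only the transmissions that inform these nodes and their ancestors. This leaves a constant number of transmissions and creates no collision. Exhaustive search therefore finds a schedule of at most $\mathrm{OPT}$ slots that reaches a node in every class. One local step completes it.

The case $\mathrm{OPT}=1$ can be solved directly, and otherwise $\mathrm{OPT}+9\le5.5\,\mathrm{OPT}$. ∎

## V. Matching Transmission Scheduling

### A. Algorithm Description

Matching Transmission Scheduling (MTS) maintains sets $X_Q\subseteq Q$ of nodes known to be informed, with sizes $x_Q$. Initially these sets contain only $s$. It repeats the following phase until $X_Q=Q$ for all $Q$.

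For each cell $Q$ separately, match senders to classes of $Q$. Each sender must have a neighbor in its class, and at most $x_P$ senders may come from any cell $P$. The senders need not be informed yet. Maximize the total size $w_Q$ of the matched classes, which is a minimum-cost flow problem. Then proceed as follows.

1. Inform all chosen senders by five doubling steps.
2. Color the cells by their indices modulo 4, and use one slot per color. In the slot of $Q$, the senders chosen for $Q$ transmit on the channels of their classes.
3. Use one local step to inform the matched classes completely, and add them to the sets $X_Q$.
4. Perform one doubling step.

### B. Performance Analysis

**Theorem 3.** *MTS runs in polynomial time and has latency at most $79\,\mathrm{OPT}$, for every $k$.*

*Proof.* A cell $P$ supplies at most $25x_P$ senders in total. Since $26\le2^5$, step 1 succeeds. In step 2, points in distinct cells of equal color are more than 2 apart, and the senders for one cell use distinct channels. So each matched class then contains an informed node, and step 3 succeeds. The phase takes $45+16+9+9=79$ slots. It raises $x_Q$ to at least $\min\{|Q|,x_Q+w_Q\}$.

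Fix an optimal schedule. We claim that after $t$ phases, $x_Q$ is at least the number of nodes of $Q$ that this schedule has informed after $t$ slots. This holds for $t=0$. For each class of $Q$ that gains an informed node in slot $t+1$, pick one sender responsible for such a node. These senders are distinct, because the classes have distinct channels. By induction, at most $x_P$ of them lie in $P$. They form a feasible matching, so $w_Q$ is at least the number of newly informed nodes of $Q$. The claim follows, and $\mathrm{OPT}$ phases suffice. ∎

Using Corollary 1 for $k\le56$ and MTS for $k\ge57$ gives a ratio below $k+23$ for every $k$.

## VI. Scaled Transmission Scheduling

MTS spends 79 slots to keep up with one optimal slot. Scaled Transmission Scheduling (STS) instead imitates $b$ optimal slots at a time, in $b$ slots. It informs fewer nodes than the optimum, and it recovers the loss with $o(b)$ local steps. Passing through larger classes causes a larger loss, but larger classes also allow faster recovery. We balance these effects on $O(\log^*k)$ scales of class size.

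### A. Algorithm Description

**Parameters.** Let $M$ be an integer larger than a suitable absolute constant. Put
$$b=M^4,\quad g=M^3,\quad \mu=(8b+5)^2,$$
$$y_0=g,\quad y_j=2^{\lceil y_{j-1}^{1/4}\rceil},\quad r_j=2^{y_j},\quad \gamma=2b\mu^2r_0.$$
Put $\Lambda_0=M_0=1$. For $j\ge1$, put $\Lambda_j=y_j^{3b}$ and $M_j=2^jM$. For large $M$ and all $j\ge1$,
$$y_j\ge y_{j-1}^4,\qquad y_j\ge\mu^3,\qquad 2^g\ge\mu^5,\tag{1}$$
$$\Lambda_j^{M_j}\le r_{j-1}^{\,g},\qquad \Lambda_jr_{j-1}\le r_j.\tag{2}$$
To check the first inequality in (2), take logarithms. It suffices that $y_{j-1}^{3/4}\ge6\cdot2^jM^2$, and (1) gives $y_{j-1}^{3/4}\ge2^{j-1}M^{9/4}$. The second inequality then follows from $(g+1)y_{j-1}\le y_j$.

Let $L\ge1$ be least with $r_{L-1}\ge k$. By (1), $y_{j+2}\ge2^{y_j}$, so $L\le2\log^*k+1$. The *level* of a node is the least $j<L$ such that its class has at most $r_j$ nodes. If there is no such $j$, its level is $L$. Large thresholds $r_j$ are only compared with numbers up to $n$, so they need not be written out.

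**Plans.** A *plan* is a rooted forest in $G$ in which every non-root $v$ has a slot $t(v)\in\{1,\dots,b\}$. Slots increase strictly away from the roots, and siblings with equal slots have equal channels. When the plan is run, the parent of $v$ transmits on $A(v)$ in slot $t(v)$.

A plan is *clean* if, for every non-root $v$, no other neighbor of $v$ transmits on $A(v)$ in slot $t(v)$. It is a *$j$-plan* if all its non-roots have level at most $j$. It is *light* if it is a 0-plan and each of its trees, taken alone, is clean. In a 0-plan, a node has at most $25r_0$ children per slot. So each tree has at most $S=(25r_0+1)^b$ nodes.

For a target cell $Q$, the *value* $\mathrm{val}$ of a plan is its number of nodes in $Q$. We always delete nodes whose subtree misses $Q$. The plan then lies in cells within distance $2b$ of $Q$, and there are at most $\mu$ such cells. Let $w_j(x,P,Q)$ be the largest value of a clean $j$-plan with at most $x$ roots, all in $P$.

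**Rounds.** STS maintains growing sets $X_Q$ of sizes $x_Q$, initialized as in MTS. It repeats the following round until $X_Q=Q$ for all $Q$.

1. For each $Q$, apply Lemmas 2 and 3 below to all cells $P$ with $x_P\ge1$, taking $x=x_P$ and all $1\le j\le L$. Let $F_Q$ be the most valuable plan from Lemma 2, and $C_Q$ the most valuable plan from Lemma 3.
2. Inform the roots of all these plans by $g$ doubling steps.
3. Run the $b$-slot schedule of Lemma 4, and add the nodes it guarantees to the sets $X_Q$. This schedule assumes that certain *seed* classes are already informed.
4. Perform $g$ multiplying steps, followed by $2g$ doubling steps.

A round has $b+36g$ slots. After computing all rounds, let $W$ be the set of all their seed classes, and take $D$ from Lemma 1. The output schedule starts WTS for $W$ in slot 1. Alongside it, the rounds run consecutively, beginning after slot $D+b+3$.

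### B. Performance Analysis

We first construct the plans and show how to run them together. We then bound the number of rounds. In this subsection, "polynomial time" refers to fixed $M$.

**Lemma 2.** *In polynomial time we can find a light plan with at most $x$ roots, all in $P$, and value at least $w_0(x,P,Q)/(4(b+2))$.*

*Proof.* Introduce $x$ *tokens*. A *configuration* $T$ consists of a token and a clean one-tree 0-plan rooted in $P$. We regard the token as the parent of the root. There are $n^{O_M(1)}$ configurations.

Maximize $\sum_Tz_T\mathrm{val}(T)$ over $z\ge0$, subject to $\sum_{T\ni e}z_T\le1$ for every node or token $e$. The optimum $Z$ is at least $w_0(x,P,Q)$.

Select each $T$ independently with probability $z_T/(2(b+2))$, and let $\xi_T$ be its indicator. Keep a node $v$ of a selected $T$ if the path from the token to $v$ meets no other selected configuration. The kept nodes form a light plan with at most $x$ roots. Its value is at least
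$$\sum_T\sum_{v\in T\cap Q}\xi_T\Big(1-\sum_{T'\ne T\text{ meeting the path to }v}\xi_{T'}\Big).$$
A path has at most $b+2$ elements, so the innermost sum has expectation at most $1/2$. The whole expression therefore has expectation at least $Z/(4(b+2))$. The method of conditional expectations finds an outcome at least this good. ∎

**Lemma 3.** *For $1\le j\le L$, in polynomial time we can find a clean plan with at most $x$ roots, all in $P$, and value at least $\min\{w_j(x,P,Q),r_L\}/y_j^{2b}$.*

*Proof.* Write $w=w_j(x,P,Q)$. In a plan of value $w$, group the nodes of $Q$ by the set of slots on their root paths. Keep a largest group and its ancestors. The resulting forest has at least $w/2^b$ leaves. They all lie in $Q$ and in the same generation $h\le b$, where roots have generation 0. All children of any one node have the same channel. The algorithm tries every $h$. It first finds a forest of this shape and then removes collisions.

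*Finding a forest.* A *route* is a sequence $\pi=(a;v_0,c_0;\dots;v_i,c_i)$ with $0\le i\le h$, where:

- $a$ is one of $x$ tokens;
- $v_0,\dots,v_i$ is a simple path in $G$ with $v_0\in P$, and $c_0,\dots,c_i$ are channels;
- for $t\ge1$, the node $v_t$ has channel $c_{t-1}$ and level at most $j$;
- if $i=h$, then $v_h\in Q$, and the route is called *full*.

The route *ends at* $v_i$. If $i=0$, it also ends at $a$. Its *prefixes* are the routes that are initial segments of it, including itself, together with the empty sequence $\emptyset$. We write $\sigma\preceq\pi$ if $\sigma$ is a prefix of $\pi$.

Maximize the sum of $z_\pi$ over full routes, subject to $z\ge0$, $z_\emptyset=1$, and
$$\sum_{\pi\succeq\sigma,\ \pi\text{ ends at }e}z_\pi\le z_\sigma\tag{3}$$
for every route or empty sequence $\sigma$ and every node or token $e$. This program has size $n^{O(b)}$. The root paths of the forest above give a 0–1 solution, using distinct tokens for the roots and arbitrary channels at the leaves. So the optimum $Z$ is at least $w/2^b$.

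Put $\theta=1/(2(b+2)^2)$, and let $\pi^-$ be the longest proper prefix of $\pi$. By (3), $z_\pi\le z_{\pi^-}$. Give each route an independent coin with success probability $\theta z_\pi/z_{\pi^-}$, where $0/0=0$. A route is *selected* if the coins of all its nonempty prefixes succeed. Let $\xi_\pi$ be the indicator of this event. A full route is selected with probability $\theta^{h+1}z_\pi$.

A *rival* of a full route $\pi$ is a route that is not a prefix of $\pi$ but ends at a node or at the token of $\pi$. Condition on $\pi$ being selected. A rival $\pi'$ whose longest common prefix with $\pi$ is $\sigma$ is then selected with probability at most $\theta z_{\pi'}/z_\sigma$. There are $h+1$ choices of $\sigma$ and $h+2$ possible ends. By (3), the expected number of selected rivals is at most $\theta(h+1)(h+2)\le1/2$. Hence
$$\mathbb E\sum_{\pi\text{ full}}\xi_\pi\Big(1-\sum_{\pi'\text{ rival of }\pi}\xi_{\pi'}\Big)\ge\theta^{b+1}Z/2.$$
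The sum is a polynomial in the coins with $n^{O(b)}$ monomials. So conditional expectations give at least $\theta^{b+1}Z/2$ selected full routes with no selected rival.

If two of these routes share a node or token, they share the whole prefix ending there. Their union is therefore a forest of the required shape, with at most $x$ roots and one leaf per route. If it has more than $r_L$ leaves, keep only $r_L$ of them and their ancestors.

*Removing collisions.* Give slot $i$ to generation $i$, and process $i=h,\dots,1$. We count only leaves of generation $h$, and we delete a node as soon as its subtree has no such leaf. The *weight* of a node is the number of leaves in its subtree.

For $v$ in generation $i$, let $\Delta(v)\ge1$ be the number of its neighbors in generation $i-1$ that transmit on $A(v)$. Each of these has its own child on channel $A(v)$ within two hops of $v$. Those children lie in at most 81 classes, so $\Delta(v)\le81r_j$ if $j<L$. If $j=L$, the bound on the number of leaves gives $\Delta(v)\le r_L$.

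Thus, for some $f\in\{0,\dots,y_j+7\}$, the nodes with $2^{f-1}<\Delta(v)\le2^f$ carry at least a fraction $1/(y_j+8)$ of the weight of generation $i$. Retain each node of generation $i-1$ independently with probability $p=2^{-f-1}$. Each such $v$ has exactly one retained neighbor transmitting on $A(v)$ with probability at least $p\Delta(v)(1-p\Delta(v))\ge1/8$. Fix an outcome by conditional expectations.

Attach every node of generation $i$ that has exactly one such neighbor to that neighbor. Delete the other nodes of generation $i$ with their subtrees. Slot $i$ is now free of collisions at its receivers, and later stages preserve this. The number of leaves has dropped by a factor of at most $8(y_j+8)\le16y_j$.

Relative to $\min\{w,r_L\}$, the total loss is at most
$$(2/\theta)^{b+1}(16y_j)^b\le\big(256(b+2)^4y_j\big)^b\le(\mu^2y_j)^b\le y_j^{2b}.\qquad∎$$

Different plans may compete for nodes and channels. We bypass the heavily used ones by seeding, and we share the others at random.

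**Lemma 4.** *Suppose each cell $Q$ is the target of a light plan $F_Q$ and a clean plan $C_Q$. In polynomial time we can find $2^{O(M^7)}(l+1)^{O(1)}$ seed classes and a $b$-slot schedule, made of plan edges, with the following property. If all roots and all plan nodes in seed classes are informed beforehand, then afterwards each $Q$ has a specified set of at least*
$$\max\Big\{\frac{\mathrm{val}(F_Q)}{8\gamma},\ \frac{\mathrm{val}(C_Q)}{4\mu^{2b}}\Big\}$$
*informed plan nodes.*

*Proof.* Call nodes and channels *resources*. An edge from $u$ to its child $v$ *uses* the node $u$ and the channel $A(v)$. A path or tree uses the resources of its edges. Put
$$q=\min\Big\{\frac1{4\gamma},\frac1{2\mu^{2b}}\Big\},\qquad \delta=\frac{q^2}{16S(\gamma+2b)(4l+1)^2}.$$

*Seeds.* Consider a plan of value $N>0$ and the $N$ root paths to its nodes in the target cell. A resource is *heavy* for this plan if more than $\delta N$ of these paths use it. At most $2b/\delta$ resources are heavy. For each edge of the plan that uses a heavy resource, make the class of its child end a seed. A heavy channel gives at most $\mu$ seeds, and a heavy node gives at most $25b\le\mu$. There are at most $2(4l+1)^2$ plans, and $\log S=O(M^7)$. This gives the stated number of seeds.

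The *tail* of a root path is its part after the last edge that uses a heavy resource. If there is no such edge, the tail is the whole path. Each tail starts at a root or in a seed class. No resource is used by more than $\delta N$ of the plan's $N$ tails.

*Selection.* Call two cells *near* if their distance is at most $4b+2$. Each cell is near at most $\mu$ cells, including itself. If two targets are not near, their plans have no common or adjacent nodes. Color the cells with $\mu$ colors by their indices modulo $8b+5$, so that distinct near cells differ in color.

Independently, give each resource a uniformly random color, and *activate* each tree of each light plan with probability $1/(2\gamma)$. For a tail with target $Q$, its *competitors* are the trees that use one of its resources and belong to some $F_{Q'}$ with $Q'$ near $Q$. A tail *survives* in the following cases.

- It has no edges.
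- It belongs to $F_Q$, and its own tree is its only active competitor.
- It belongs to $C_Q$, it has no active competitor, and all its resources have the color of $Q$.

Run all edges of surviving tails in their slots. Two such edges do not conflict if they lie in the same light tree, lie in the same $C_Q$, or have targets that are not near. In every other case the survival rules force them to use different senders and different channels. By induction on the slots, the last node of every surviving tail is informed.

*Counting survivors.* In one light plan, a node is used by at most one tree, and a channel by at most $\mu r_0$ trees. A tail uses at most $2b$ resources, so it has at most $\gamma$ competitors. Hence a tail of $F_Q$ survives with probability at least $1/(4\gamma)$. A tail of $C_Q$ survives with probability at least $1/(2\mu^{2b})$.

Let $Z_H$ count the surviving tails of a plan $H$ of value $N>0$. Then $\mathbb EZ_H\ge qN$. The survival of a tail is determined by at most $\gamma+2b$ of the independent variables. Each variable concerns at most $2S$ resources, so it is involved in at most $2S\delta N$ tails of $H$. Therefore
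$$\mathrm{Var}\,Z_H\le2S(\gamma+2b)\delta N^2.$$
By the choice of $\delta$, the sum $\Phi=\sum_H(Z_H/\mathbb EZ_H-1)^2$ over plans of positive value has expectation at most $1/4$.

Any two tails involve $O_M(1)$ variables, so conditional expectations of $\Phi$ can be computed in polynomial time. We thus find an outcome with $\Phi\le1/4$. In this outcome $Z_H\ge\mathbb EZ_H/2$ for all $H$. ∎

**Lemma 5.** *In the schedule of STS, every node is informed by the time it is added to a set $X_Q$.*

*Proof.* A cell $P$ contains at most $2\mu x_P$ roots in a round. Since $2\mu+1\le2^g$, the doubling in step 2 suffices.

By induction, after $\rho$ rounds every cell with $X_Q\ne\emptyset$ has $d(Q)\le\rho(b+1)$. All nodes taking part in round $\rho$, including all plan nodes, have depth at most $\rho(b+1)+1$. That round starts after slot
$$D+b+3+(\rho-1)(b+36g)\ge D+\rho(b+1)+2.$$
By Lemma 1, WTS has by then finished at these nodes and at all their neighbors. So WTS and the round do not disturb each other, and the seed nodes required by Lemma 4 are informed in time. ∎

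Now fix an optimal schedule. Let $I_i$ be its informed set after slot $ib$, with $I_0=\{s\}$. Let $V_j$ be the set of nodes of level at least $j$, so $V_0=V$ and $V_{L+1}=\emptyset$. Call a set $U$ *$\lambda$-matched* if $x_Q\ge|U\cap Q|/\lambda$ for every cell $Q$. Once a set is $\lambda$-matched, it remains so.

**Lemma 6.** *Let $i\ge1$, $0\le j\le L$ and $\lambda\ge1$. Suppose that at the start of a round, $I_{i-1}$ is $\lambda$-matched and $I_i\cap V_{j+1}$ is 1-matched. If $\lambda\Lambda_j\le\Lambda_j^{M_j}$, then at the end of the round, $I_i$ is $\lambda\Lambda_j$-matched and $I_i\cap V_j$ is 1-matched.*

*Proof.* Put $U=I_{i-1}\cup(I_i\cap V_{j+1})$. Attach each node of $I_i\setminus U$ to the node that first informs it in the optimal schedule, and subtract $(i-1)b$ from its reception slot. This gives a clean $j$-plan with node set $I_i$ and root set $U$.

Fix a cell $Q$ with $N=|I_i\cap Q|>0$. For some cell $P$, the trees rooted in $P$ contain at least $N/\mu$ nodes of $Q$. There are at most $2\lambda x_P$ such trees, so $x_P\ge1$. Keeping the best $x_P$ of them, or all if there are fewer, gives
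$$w_j(x_P,P,Q)\ge N/(2\lambda\mu).$$

If $j=0$, then $\lambda=1$. By Lemmas 2 and 4 and by (1), after step 3 we have
$$x_Q\ge\frac{N}{2\mu\cdot4(b+2)\cdot8\gamma}\ge\frac{N}{\mu^5r_0}\ge\frac N{2^{2g}}.$$
The doubling in step 4 raises $x_Q$ to at least $N$.

If $j\ge1$, then by Lemmas 3 and 4 and by (1), after step 3 we have
$$x_Q\ge\frac{\min\{N/\lambda,r_L\}}{2\mu\cdot y_j^{2b}\cdot4\mu^{2b}}\ge\frac{\min\{N/\lambda,r_L\}}{\Lambda_j}.$$
If the minimum is $r_L$, then (2) gives $x_Q\ge r_L/\Lambda_L\ge r_{L-1}\ge k$. One multiplying step then makes $X_Q=Q$.

Otherwise $x_Q\ge N/(\lambda\Lambda_j)$, which is the first assertion. By (2), this is at least $N/r_{j-1}^g$. All nodes of $V_j$ lie in classes larger than $r_{j-1}$. So the $g$ multiplying steps raise $x_Q$ to at least $\min\{N,|V_j\cap Q|\}$, which gives the second assertion. ∎

The next lemma lets the loss at level $j$ accumulate for $M_j$ blocks of $b$ optimal slots before it is reset. Resets at high levels are rare, so they add few rounds.

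**Lemma 7.** *STS uses at most $(1+1/M)\lceil\mathrm{OPT}/b\rceil+L$ rounds.*

*Proof.* For $i\ge0$, let $\nu(i)$ be the largest $j\le L$ with $M_j\mid i$. Thus $\nu(0)=L$, and for $j\le L$ we have $M_j\mid i$ exactly when $j\le\nu(i)$. Define
$$\psi(0)=0,\qquad\psi(i)=\psi(i-1)+1+\nu(i-1),\qquad e_j(i)=1+\big((i-1)\bmod M_j\big).$$
We claim that for $i\ge1$ and $0\le j\le L$, after round $\psi(i)-j$,
$$I_i\text{ is }\Lambda_j^{e_j(i)}\text{-matched}\quad\text{and}\quad I_i\cap V_j\text{ is 1-matched}.\tag{4}$$
This is trivial if STS has already stopped. For $j=0$, it says that $I_i$ is 1-matched after round $\psi(i)$, which also holds for $i=0$.

We use induction on increasing $i$ and, for fixed $i$, on decreasing $j$. Consider the start of round $\psi(i)-j$. The set $I_i\cap V_{j+1}$ is 1-matched, either by (4) for $(i,j+1)$ or because $j=L$. For $I_{i-1}$ there are two cases.

- If $j\le\nu(i-1)$, then $\psi(i)-j-1\ge\psi(i-1)$. So $I_{i-1}$ is 1-matched. In this case $e_j(i)=1$.
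- If $j>\nu(i-1)$, then $i\ge2$ and $e_j(i)=e_j(i-1)+1$. Since $\psi(i)-j-1\ge\psi(i-1)-j$, the set $I_{i-1}$ is $\Lambda_j^{e_j(i-1)}$-matched.

In both cases Lemma 6 applies with $\lambda=\Lambda_j^{e_j(i)-1}$, because $e_j(i)\le M_j$. This proves (4).

For $N=\lceil\mathrm{OPT}/b\rceil$ we have $I_N=V$. So STS stops by round
$$\psi(N)=N+\sum_{j=1}^L\Big\lceil\frac N{2^jM}\Big\rceil\le\Big(1+\frac1M\Big)N+L.\qquad∎$$

**Theorem 4.** *For every fixed $\varepsilon\in(0,1]$, there is a deterministic polynomial-time algorithm that, given an SR-MC unit disk network with node positions and any number $k$ of channels, computes a broadcast schedule of latency at most*
$$(1+\varepsilon)\,\mathrm{OPT}+O(\varepsilon^{-4}\log^*k+\varepsilon^{-7}).$$
*The implied constant is absolute.*

*Proof.* STS is correct by Lemma 5. Let $J$ be its number of rounds. Lemma 7 bounds $J$, and Lemmas 2–4 then give polynomial running time. The latency is at most $D+b+3+J(b+36g)$. By Lemma 7,
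$$J(b+36g)\le(1+1/M)(1+36/M)\,\mathrm{OPT}+O(M^4L).$$
Lemma 4 gives $|W|\le J\cdot2^{O(M^7)}(l+1)^{O(1)}$. Since $l\le\mathrm{OPT}$ and $J=O(\mathrm{OPT}+L)$, Lemma 1 gives
$$D=O\big(M^7+\log(\mathrm{OPT}+1)+L\big)\le\mathrm{OPT}/M+O(M^7+L).$$
The latency is therefore at most $(1+O(1/M))\mathrm{OPT}+O(M^4\log^*k+M^7)$. Take $M=\lceil c/\varepsilon\rceil$ for a large absolute constant $c$. ∎

## VII. Conclusion

For SR-MC unit disk networks with known positions, the ratio $k+23$ can be replaced by an absolute constant. It can also be replaced by $1+\varepsilon$, at the cost of $O_\varepsilon(1+\log^*k)$ extra slots. These are worst-case guarantees, and we report no simulations. WTS and MTS need only graph search and minimum-cost flow, whereas the running times of STS and Corollary 1 have very large exponents. Theorem 1 shows that the additive term in Theorem 4 cannot be removed unless P = NP. Whether it can be made independent of $k$ remains open.

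## References

[1] L. You, Z. Yuan, B. Tang, and G. Chen, "Minimum latency broadcast scheduling in single-radio multi-channel wireless ad-hoc networks," arXiv:1304.5330, 2013.

[2] R. Gandhi, S. Parthasarathy, and A. Mishra, "Minimizing broadcast latency and redundancy in ad hoc networks," *ACM MobiHoc*, 2003.

[3] R. Gandhi, Y.-A. Kim, S. Lee, J. Ryu, and P.-J. Wan, "Approximation algorithms for data broadcast in wireless networks," *IEEE INFOCOM*, 2009.

[4] S. C.-H. Huang, P.-J. Wan, X. Jia, H. Du, and W. Shang, "Minimum-latency broadcast scheduling in wireless ad hoc networks," *IEEE INFOCOM*, 2007.

[5] X. Jiao et al., "Minimum latency broadcast scheduling in duty-cycled multihop wireless networks," *IEEE Trans. Parallel Distrib. Syst.*, 2012.

[6] W. Shang, P.-J. Wan, and X. Hu, "Approximation algorithms for minimum broadcast schedule problem in wireless sensor networks," *Frontiers of Mathematics in China*, 2010.

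[7] L. Gąsieniec, D. Peleg, and Q. Xin, "Faster communication in known topology radio networks," *Distributed Computing*, 2007.

[8] M. Bateni, M. Charikar, and V. Guruswami, "MaxMin allocation via degree lower-bounded arborescences," *ACM STOC*, 2009.

[9] N. Garg, G. Konjevod, and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem," *J. Algorithms*, 2000.

[10] I. Chlamtac and O. Weinstein, "The wave expansion approach to broadcasting in multihop radio networks," *IEEE Trans. Commun.*, 1991.

[11] R. Bar-Yehuda, O. Goldreich, and A. Itai, "On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization," *J. Comput. Syst. Sci.*, 1992.

[12] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.
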